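# FedIA-LoRA: Aligned Subspaces and the Effective Rank of Heterogeneous Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Low-Rank Adaptation (LoRA), a client with rank budget $k_i$ can train only a $k_i$-dimensional subspace of a shared adapter. Recent work orients and coordinates these subspaces freely, but does not determine what this freedom is worth. We answer this question for clients whose data are generic mixtures of $M$ tasks, as in Dirichlet partitions. Let the *effective rank* $R^\star$ be the largest adapter rank at which one round of noiseless uploads can determine the exact global gradient. Selecting coordinates achieves at most $\|k\|_1/M$. We prove that, for every budget vector $k$ and every $M\ge3$,

$$R^\star=\tfrac12\|k\|_1-\Theta\big(\|k\|_{(M-2)/(M-3)}\big),$$

with absolute constants. The leading term is half of the total budget, regardless of the number of tasks. Our construction, FedIA-LoRA, aligns the heterogeneous parts of the gradients using polynomials whose vanishing orders depend on the client budgets. The converse is a weighted isoperimetric inequality for subspaces. For sufficiently wide layers, it also covers subspaces learned from gradients. We derive a nonconvex convergence guarantee that needs no bound on gradient norms or client dissimilarity.

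## 1 Introduction

LoRA fine-tunes a pretrained model through two small factors (Hu et al., 2022). In federated learning, many clients cannot afford the rank of the shared adapter. FSLoRA and Fed-PLoRA therefore let each client train some of its latent coordinates (Fang et al., 2026; Zhang et al., 2026).

FedCSO-LoRA (Anonymous, 2026) observes that any subspace of the same dimension has the same training cost. Its clients train combinations of coordinates and coordinate their choices, and its server adjusts for subspace coverage. These steps help empirically. However, its convergence proof rests on random exploration and shows no gain from either orientation or coordination.

We ask how much rank a federation can train when its subspaces are coordinated optimally. With identical data, clients can split the latent space, so their budgets add. With heterogeneous data, each upload also contains a client-specific component that must be cancelled. If clients mix $M$ tasks, cancelling this component coordinate by coordinate takes $M$ clients per coordinate.

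Orientation and coordination together can reduce this factor from $M$ to nearly two. With suitable subspaces, the unwanted components of all tasks occupy almost the same part of the upload space. Our contributions are as follows.

- We construct aligned subspaces for arbitrary rank budgets. Stacking classical monomial alignments is suboptimal for unequal budgets, and polynomials with prescribed multiplicities close the gap.
- We prove a matching converse. The shortfall from half of the total budget is a single norm of the budget vector, up to constants independent of the budgets, the number of clients, and the number of tasks.
- We show that $R^\star$ determines the optimal second moment of unbiased linear aggregation that is insensitive to heterogeneity. We also prove convergence and noise bounds.

## 2 Related Work

**Heterogeneous Federated Adaptation.** We use the folded local model of FedCSO-LoRA. Liu (2026) removes the interaction between heterogeneity and subspace choice by giving all clients one shared projection. Peng et al. (2026) bound the worst-case progress of one round of low-rank uploads. Our subspaces deliberately differ across clients, which allows their budgets to accumulate. The mixture model follows Hsu et al. (2019) and Marfoq et al. (2021).

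**Interference Alignment and Coded Computation.** Monomial alignment, with its characteristic factor $1/2$, is due to Cadambe & Jafar (2008). It has been used for storage repair (Cadambe et al., 2010) and generic linear computation (Yao & Jafar, 2022). Sun (2026) studies the capacity of generic symmetric distributed linear computation over finite fields. Our Proposition 4.1 is an application of these ideas. Gradient coding also recovers a gradient from short messages, but designs the data placement (Ye & Abbe, 2018). The closest converses concern interference channels with $\ell$ equal subchannels. The relative gap is of order $1/\ell$ for three users (Bresler & Tse, 2009) and at least of order $1/\sqrt\ell$ for more users (Li & Özgür, 2016). We know of no earlier matching bounds for unequal blocks and arbitrarily many alignment constraints.

**Interpolation and Scaling.** Our interpolation proof combines the cutting method of Dumnicki (2007) with the triangulation of Freudenthal (1942). For $M=4$, the norm in our result is the one in Nagata's conjecture on plane curves (Nagata, 1959), which we do not use. The converse uses norm minimization in the manner of Kempf & Ness (1979) and Forster (2002). Its passage from subspaces to projectors follows Lubotzky & Zelmanov (2008).

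## 3 Problem Formulation

An adapted layer has weight $W_0+BA\in\mathbb R^{m_1\times m_2}$ and adapter rank $R$. We stack $B$ and $A^\top$ into $X\in\mathbb R^{(m_1+m_2)\times R}$. There are $N$ clients with positive integer budgets $k=(k_1,\dots,k_N)$. Write $K=\|k\|_1$.

Let $F_1,\dots,F_M$ be the expected losses of $M\ge3$ tasks or labels, and set

$$d=M-2,\qquad q=d/(d-1),$$

with $q=\infty$ when $d=1$. Client $i$ has objective $f_i=\sum_t a_{it}F_t$, and the target is $J=\sum_t\bar a_tF_t$, where $a_i$ and $\bar a$ are probability vectors. Let the *offset* $x_i=(x_{i0},\dots,x_{id})$ consist of the first $M-1$ entries of $a_i-\bar a$. Then

$$G_i:=\nabla f_i(X)=g+\sum_{j=0}^d x_{ij}\Gamma_j,\tag{1}$$

where $g=\nabla J(X)$ and $\Gamma_j=\nabla(F_{j+1}-F_M)(X)$. We assume that the offsets are known to the server and have a joint density. Dirichlet mixtures with a fixed target satisfy the density assumption. Appendix A.5 treats $J=\sum_ip_if_i$.

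A *design of rank $r$* consists of matrices $Q_i\in\mathbb R^{r\times k_i}$. On a rank-$r$ adapter, client $i$ uploads $G_iQ_i$. The design is *lossless* if the uploads determine $g$ for all values of $g,\Gamma_0,\dots,\Gamma_d$. The effective rank $R^\star$ is the largest rank of a lossless design.

Stack the $Q_i^\top$ into $V\in\mathbb R^{K\times r}$, with range $\mathcal V$, and let $\Lambda_j=\operatorname{diag}(x_{ij}I_{k_i})_i$. Each row of the uploads, transposed, has the form $Vw+\sum_j\Lambda_jVw_j$, where $w^\top$ is the corresponding row of $g$. A design is therefore lossless exactly when $V$ is injective and

$$\mathcal V\cap\sum_{j=0}^d\Lambda_j\mathcal V=\{0\}.\tag{2}$$

Equivalently, there are decoders $U_i\in\mathbb R^{k_i\times r}$ with

$$\sum_iQ_iU_i=I_r,\qquad\sum_ix_{ij}Q_iU_i=0\quad(0\le j\le d).\tag{3}$$

Designs can be placed on disjoint latent coordinates. Their ranks and budgets then add.

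## 4 Aligned Subspace Optimization

### 4.1 Subspace Selection for Rank-One Clients

Let $v(x)$ list the $b_n=\binom{n+d}{d}$ monomials of degree $n$ in $d+1$ variables. Client $i$ trains the direction $Q_i=v(x_i)$.

**Proposition 4.1 (Monomial alignment).** *If $N\ge b_n+b_{n+1}$, this design of rank $b_n$ is almost surely lossless.*

*Proof.* By Eq. (1), client $i$ uploads the value at $x_i$ of the vector polynomial $gv(x)+\sum_jx_j\Gamma_jv(x)$. Its degree-$n$ coefficients are the columns of $g$, and its other terms have degree $n+1$. These $b_n+b_{n+1}$ monomials are linearly independent, so the values at that many generic points determine all coefficients. □

For example, with eight tasks, 294 rank-one clients support rank 84. Coordinate selection supports only 36.

### 4.2 Subspace Coordination under Unequal Budgets

Larger budgets can be split into layers, where layer $\ell$ applies Proposition 4.1 to the clients with $k_i\ge\ell$. With three tasks, twenty clients of budget eight then support rank 72, compared with 53 for coordinates.

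Layering is not optimal in general. For $M=4$ and $k_i=\lfloor\sqrt{N/i}\rfloor$, it falls short of $K/2$ by order $\sqrt N\ln N$. Theorem 5.1 shows that the optimal shortfall has order $\sqrt{N\ln N}$.

To attain the optimum, associate client $i$ with the point

$$y_i=(x_{i1},\dots,x_{id})/x_{i0}.$$

Represent each latent direction by a polynomial that vanishes at every $y_i$, to an order that increases with $k_i$. The corresponding row of $Q_i$ lists $k_i$ of its leading Taylor coefficients at $y_i$. Multiplication by a variable rescales all these coefficients by the same number, so alignment is preserved.

**Proposition 4.2 (Alignment with multiplicities).** *Let $d\ge2$. Let the integers $s_i\ge d+1$ be totally ordered by divisibility and divide $S$. If $\sum_is_i^d\le S^d$ and $k_i\le\binom{s_i-2}{d-1}$ for all $i$, then almost surely*

$$R^\star\ge\frac{K-k_{\max}}2-\frac{S^{d-1}}{(d-1)!}.$$

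*Proof.* See Appendix A.1.

### 4.3 Local Training

Fix a lossless design of rank $r\le R$. In each round, the server draws a uniformly random $O\in\mathbb R^{R\times r}$ with orthonormal columns. Client $i$ takes an orthonormal basis $\bar Q_i$ for the range of $OQ_i$. It freezes $W_0+B(I-\bar Q_i\bar Q_i^\top)A$ and takes one SGD step on the factors $B\bar Q_i$ and $\bar Q_i^\top A$.

By the chain rule, this update determines $\widehat G_iOQ_i$, where $\widehat G_i$ is the stochastic version of $G_i$. The client never computes a full-rank gradient and keeps no optimizer state between rounds.

### 4.4 Server Aggregation

The server lifts the uploads with the decoders from Eq. (3):

$$\widehat g=\sum_i\widehat G_iOQ_iU_iO^\top,\qquad X^+=X-\eta\widehat g.\tag{4}$$

Without noise, $\widehat g=gOO^\top$, however large the $\Gamma_j$ are. Noise is amplified according to the *noise factor* $\nu=r^{-1}\sum_i\|Q_iU_i\|_F^2$.

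## 5 Theoretical Analysis

**Theorem 5.1 (Effective rank).** *For every $M\ge3$ and every budget vector $k$, almost surely*

$$\frac{\|k\|_q}{800}\ \le\ \frac{\|k\|_1}{2}-R^\star\ \le\ 90\,\|k\|_q.\tag{5}$$

*Moreover, $R^\star\le2K\sqrt{\ln N/(M-1)}$.*

*Proof.* See Appendices A.2–A.4.

Define the effective number of clients as $N_{\rm eff}=(\|k\|_1/\|k\|_q)^d$, which equals $N$ for equal budgets. Equation (5) becomes

$$R^\star=K\Big(\tfrac12-\Theta\big(N_{\rm eff}^{-1/(M-2)}\big)\Big).$$

Thus $N_{\rm eff}$ captures the entire effect of budget inequality on the shortfall, up to constants. The next result shows that the gain needs both orientation and coordination, and that learning subspaces from gradients cannot enlarge it in wide layers.

**Proposition 5.2 (Other selection rules).** *The following hold almost surely.*

*(a) A design whose columns come from one common basis is lossless exactly when every basis vector is used by at least $M$ clients. Hence $r\le K/M$.*

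*(b) Independent uniformly random subspaces of dimensions $k_i\le r$ are lossless only if $r\le K/M$.*

*(c) Let $R>R^\star$, $\operatorname{rank}A=R$, and $m_1>R(K+1)$. Choose the $Q_i\in\mathbb R^{R\times k_i}$ by any function of the $M$ task gradients with respect to the weight that is $C^1$ on some nonempty open set. Then the uploads and the $Q_i$ together do not determine $g$.*

*Proof.* See Appendix A.6.

For training, assume that $J$ is $L$-smooth along the update segments and that $J(X_0)-\inf J\le\Delta$. Given the past, the errors $\widehat G_i-G_i$ are independent of each other and of $O$, with mean zero and second moment at most $\sigma^2$.

**Theorem 5.3 (Convergence and optimality).** *Let $R^\star\ge1$.*

*(a) For any lossless design of rank $1\le r\le R$ and any $0<\eta\le1/L$, Eq. (4) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(X_t)\|_F^2\le\frac Rr\cdot\frac{2\Delta}{\eta T}+L\eta\nu\sigma^2.$$

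*(b) Consider estimators $\sum_iG_iZ_i$, where the random $R\times R$ matrices $Z_i$ have rank at most $k_i$ and do not depend on the gradients. Require mean $g$ and second moment at most $\omega\|g\|_F^2$ for all $g$ and $\Gamma_j$. The smallest attainable $\omega$ is exactly $\max\{1,R/R^\star\}$.*

*Proof.* See Appendix A.7.

In particular, when $R\le R^\star$, noiseless training with $r=R$ reproduces centralized full-rank gradient descent. The bound for FedCSO-LoRA instead involves a uniform gradient bound multiplied by at least $(R/k_{\min})^2$, although it needs no mixture structure. Finally, $\nu$ need not grow with the rank.

**Proposition 5.4 (Bounded noise).** *Let the offsets be i.i.d. with a density.*

*(a) For each $\varepsilon\in(0,1/2)$, there are $N_0$ and $\nu_0$, depending only on $\varepsilon$ and the density, with the following property. With probability at least $1-\varepsilon$, some lossless design has $r\ge(\frac12-\varepsilon)(K-N_0k_{\max})$ and $\nu\le\nu_0$.*

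*(b) Suppose the density is even, the budgets are equal, and $N\ge8\cdot4^d$. With probability at least $1-2048/N$, some lossless design has $r\ge K/32$ and $\nu\le1/2$.*

*Proof.* See Appendix A.8.

## 6 Limitations

The results assume exact mixtures with known weights and one local step per round. We report no experiments, and $\nu_0$ may be large for skewed Dirichlet distributions. The constants in Eq. (5) are loose. Theorem 5.1 also shows that recovering a constant fraction of $K$ needs a number of clients exponential in $M$. When $M\gg\ln N$, we do not determine the order of $R^\star$ itself. Finally, the converse concerns a single round and does not limit methods that reuse earlier uploads.

## 7 Conclusion

For generic task mixtures, coordinated subspaces recover half of the total rank budget, less a term of order $\|k\|_q$. Coordinate selection and independent random orientation recover at most a $1/M$ fraction. The subspaces that attain this bound depend only on the mixture weights and budgets, so they can be computed once before training.

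## A Theoretical Results and Proofs

We partition $K\times K$ matrices into blocks of sizes $k_i$. A matrix is *block-scalar* if it has the form $\operatorname{diag}(c_iI_{k_i})_i$. Write $D_j=\operatorname{diag}(y_{ij}I_{k_i})_i$ for $1\le j\le d$, so that $\Lambda_j=\Lambda_0D_j$. The nuclear norm is $\|\cdot\|_*$.

### A.1 Alignment with multiplicities

Assume the hypotheses of Proposition 4.2. Put $\mu_i=s_i-d-1$ and $n=S-d-1$. Let $\mathcal P_n$ be the real polynomials of degree at most $n$ in $d$ variables.

**Lemma A.1 (Interpolation).** *For almost every $y$, the functionals $f\mapsto\partial^\beta f(y_i)$, for $i\le N$ and $|\beta|\le\mu_i$, are linearly independent on $\mathcal P_n$.*

*Proof.* For $\alpha\in\mathbb R^d$, set $u_0=0$ and $u_j=\alpha_1+\dots+\alpha_j$. The hyperplanes $u_a-u_b\in s\mathbb Z$, for $a\ne b$, cut space into open *$s$-cells*. After permuting $u_1,\dots,u_d$ and translating by an element of $s\mathbb Z^d$, each cell is $\{0<u_1<\dots<u_d<s\}$. Its volume is $s^d/d!$, and its lattice points form an invertible affine image of

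$$\{\beta\in\mathbb Z_{\ge0}^d:|\beta|\le s-d-1\}.$$

If $s$ divides $s'$, the $s$-cells refine the $s'$-cells.

Choose disjoint $s_i$-cells inside the $S$-cell $\{\alpha>0,\ |\alpha|<S\}$, in decreasing order of size. At each step, the uncovered region is a union of cells of the current size, up to boundaries. It is nonempty because $\sum_is_i^d\le S^d$. Let $E_i$ be the lattice points of the $i$th cell, shifted by $-(1,\dots,1)$. These are exponents of monomials in $\mathcal P_n$.

Apply the operators $\prod_j(y_j\partial_j)^{\beta_j}$ at $y_i$, for $|\beta|\le\mu_i$, to the monomials with exponents in $\bigcup_iE_i$. The resulting square matrix has entries $\alpha^\beta y_i^\alpha$. By Laplace expansion, its determinant is

$$\sum_{(E_i')}\pm\prod_i\Big[\det(\alpha^\beta)_{\alpha\in E'_i,\,|\beta|\le\mu_i}\ \ y_i^{\sum_{\alpha\in E_i'}\alpha}\Big],$$

summed over partitions with $|E_i'|=|E_i|$.

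The term with $E_i'=E_i$ is nonzero. Indeed, no nonzero polynomial of degree at most $\mu$ vanishes on $\{\beta\in\mathbb Z^d_{\ge0}:|\beta|\le\mu\}$, since evaluation is triangular in the basis of products of binomial coefficients. This property is affine invariant.

No other partition gives the same monomial in $y$. In any family of at least two chosen cells, take a largest cell, of size $s$, and any other cell. Some hyperplane of the $s$-arrangement separates them, and it cuts no cell of the family. The lattice points on its lower side form the unique subset of that cardinality minimizing the sum of its defining linear functional. A partition with the same exponent sums must therefore assign these points to the same set of clients. Recursing on both sides gives $E_i'=E_i$.

The determinant is thus a nonzero polynomial. The operators used at $y_i$ are linear combinations of the equally many functionals $\partial^\beta f(y_i)$, which proves the lemma. □

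**Proof of Proposition 4.2.** Fix $y$ as in Lemma A.1. There are $\binom{s_i-2}{d-1}\ge k_i$ derivatives of order exactly $\mu_i$. Select $k_i$ of them at each $y_i$, and let $\operatorname{ev}(f)\in\mathbb R^K$ list their values.

Let $\mathcal F\subset\mathcal P_n$ consist of the polynomials vanishing to order at least $\mu_i$ at every $y_i$. By Lemma A.1, $\operatorname{ev}(\mathcal F)=\mathbb R^K$. For any polynomial with these vanishing orders, the Leibniz rule gives

$$\operatorname{ev}(y_jf)=D_j\operatorname{ev}(f).\tag{6}$$

Split the clients greedily into two groups with total budgets $K_1\le K_2\le K_1+k_{\max}$. Write $\operatorname{ev}=(\operatorname{ev}_1,\operatorname{ev}_2)$ accordingly. Both components have kernels in $\mathcal F$ of dimension at most $h=\dim\mathcal F-K_1$. Choose $h$ generic auxiliary points, so that no nonzero element of either kernel vanishes at all of them.

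Let $\mathcal I$ be the ideal of polynomials that have the required vanishing orders and also vanish at the auxiliary points. Define

$$\mathcal V_0=\operatorname{ev}(\mathcal I\cap\mathcal P_n),\qquad\mathcal W=\operatorname{ev}(\mathcal I\cap\mathcal P_{n+1}).$$

The space $\mathcal I\cap\mathcal P_n$ has dimension at least $K_1$, and both $\operatorname{ev}_1$ and $\operatorname{ev}_2$ are injective on it. Hence $\dim\mathcal V_0=K_1$. By Eq. (6), $\mathcal W$ contains $\mathcal V_0+\sum_jD_j\mathcal V_0$. Also,

$$\dim\mathcal W-K_1\le\dim\mathcal P_{n+1}-\dim\mathcal P_n=\binom{S-1}{d-1}.$$

Let $C$ equal $+1$ on the first group and $-1$ on the second. Suppose $Cv=v'$ with $v,v'\in\mathcal V_0$. The first group forces $v=v'$, and the second then forces $v=0$. Thus $C\mathcal V_0\cap\mathcal V_0=\{0\}$. This is the nonvanishing of a minor, so it holds for almost every block-scalar $C$. Since $\mathcal V_0$ depends only on $y$, Fubini's theorem lets us take $C=\Lambda_0^{-1}$.

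It follows that $\dim(C\mathcal V_0\cap\mathcal W)\le\binom{S-1}{d-1}$. Choose $\mathcal V\subset\mathcal V_0$ so that $C\mathcal V$ complements this intersection in $C\mathcal V_0$. Then $\mathcal V\cap\Lambda_0\mathcal W=\{0\}$, which implies Eq. (2). Finally, $\dim\mathcal V\ge K_1-\binom{S-1}{d-1}$ and $K_1\ge(K-k_{\max})/2$. □

### A.2 Achievability in Theorem 5.1

The *shortfall* of a design is half its available budget minus its rank. Shortfalls add when designs are combined. If the clients are split into $\ell$ groups with budget vectors $k^{(a)}$, Hölder's inequality gives

$$\sum_a\|k^{(a)}\|_q\le\ell^{1/d}\|k\|_q.\tag{7}$$

**Rank-one clients.** We claim that the shortfall is at most $9N^{1-1/d}$. If $N\le d+1$, then $N^{1/d}\le2$ and the empty design suffices. Otherwise, take the largest $n$ with $b_n+b_{n+1}\le N$. Then

$$\frac N2<b_{n+2}\le\Big(\frac{e(n+2+d)}{d}\Big)^d,\qquad\frac{b_n}{b_{n+2}}\ge1-\frac{3d}{n+2+d}\ge1-6eN^{-1/d}.$$

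Proposition 4.1 gives the claim, since $3e<9$.

**Comparable budgets.** Let $N_\ell=\#\{i:k_i\ge\ell\}$. Layering has shortfall at most

$$9\sum_{\ell\le k_{\max}}N_\ell^{1-1/d}\le9k_{\max}^{1/d}K^{1-1/d}.$$

This settles $d=1$, so assume $d\ge2$. Since $\|k\|_q\ge k_{\min}^{1/d}K^{1-1/d}$, the shortfall is at most $18\|k\|_q$ whenever $k_{\max}\le2^{d-1}k_{\min}$.

**Arbitrary budgets.** Put $\tau_i=((d-1)!\,k_i)^{1/(d-1)}$ and $\tau=(\sum_i\tau_i^d)^{1/d}$. Then $\tau^{d-1}/(d-1)!=\|k\|_q$.

First consider the clients with $\tau_i<d^2$ or $\tau_i>\tau/d$. Since $1\le\tau_i\le\tau$, they form at most $3\log_2d+2\le5^{d/2}$ groups within which $\tau_i$ varies by a factor of at most two. By Eq. (7), their total shortfall is at most $18\sqrt5\|k\|_q\le41\|k\|_q$.

For each remaining client, let $s_i$ be the smallest number of the form $a2^\ell$ with $s_i\ge\tau_i+d$, where $d\le a<2d$ and $\ell\ge0$ are integers. Then

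$$s_i\le(1+1/d)^2\tau_i,\qquad\binom{s_i-2}{d-1}\ge\frac{(s_i-d)^{d-1}}{(d-1)!}\ge k_i.$$

Group these clients by $a$. In each nonempty group, let $S_a$ be the least multiple of its largest $s_i$ whose $d$th power is at least its sum of $s_i^d$. There are at most $d$ groups, $d^{1/d}\le1.45$, and $\tau_i\le\tau/d$. Minkowski's inequality therefore gives

$$\Big(\sum_aS_a^d\Big)^{1/d}\le(1+1/d)^2(1+1.45/d)\,\tau.$$

By Hölder's inequality, $\sum_aS_a^{d-1}\le1.45e^{3.45}\tau^{d-1}\le46\tau^{d-1}$. By Eq. (7), the largest budgets of the groups sum to at most $1.45\|k\|_q$. Proposition 4.2 bounds the shortfall of these groups by $47\|k\|_q$. The total is at most $88\|k\|_q$. □

### A.3 Reduction to balanced projectors

Call $y\in\mathbb C^{N\times d}$ *$r$-feasible* if there are $U,V\in\mathbb C^{K\times r}$ and a block-scalar $C$ with

$$U^\top V=0,\qquad U^\top D_jV=0\ \ (1\le j\le d),\qquad U^\top CV=I_r.$$

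A lossless design of rank $r$ makes $y$ $r$-feasible: take $U$ to be $\Lambda_0$ times the stacked decoders, and $C=\Lambda_0^{-1}$.

**Lemma A.2 (Transfer).** *Suppose a nonempty open subset of the torus $\{|y_{ij}|=1\}$ contains no $r$-feasible point. Then all $r$-feasible points lie in a proper algebraic subset, and $R^\star<r$ almost surely.*

*Proof.* The feasible set is the projection of an algebraic set, so it is constructible by Chevalley's theorem. If it were Zariski dense, it would contain the complement of the zero set of a nonzero polynomial. Such a polynomial cannot vanish on an open subset of the torus, a contradiction. The real points of a proper algebraic subset have measure zero. Finally, feasibility at a larger rank implies feasibility at rank $r$. □

**Lemma A.3 (Balancing).** *If $y$ is $r$-feasible, there are rank-$r$ orthogonal projectors $P,P'$ with $P'P=0$, $P'D_jP=0$ for all $j$, and $P_{ii}=P'_{ii}$ for all $i$.*

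*Proof.* Conjugate $U$ so that the transposes become adjoints. For invertible block-diagonal $Y$, put $V_Y=YV$ and $U_Y=(Y^*)^{-1}U$. These satisfy the same equations, because $Y$ commutes with block-scalar matrices. Let $P_Y$ and $P'_Y$ project onto their ranges, and define

$$\phi(Y)=\ln\det(V_Y^*V_Y)+\ln\det(U_Y^*U_Y).$$

The identity $U_Y^*CV_Y=I$ gives $1\le\|C\|_2^{2r}e^{\phi(Y)}$, so $\phi$ is bounded below.

For Hermitian block-diagonal $E$, the function $t\mapsto\phi(e^{tE/2}Y)$ has derivative $\operatorname{tr}E(P_Y-P_Y')$ at zero. Each of its two summands has second derivative $\operatorname{tr}(P_tE^2)-\operatorname{tr}(P_tEP_tE)\le\|E\|_F^2$, where $P_t$ is the corresponding projector at time $t$.

Take $E$ to be minus the block-diagonal part of $P_Y-P'_Y$. The step $t=1/2$ decreases $\phi$ by at least $\|E\|_F^2/4$. Hence $E\to0$ along a minimizing sequence. Any limit point of $(P_Y,P_Y')$ has the required properties. □

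### A.4 The converse in Theorem 5.1

By duality of $\ell_q$ and $\ell_d$, there are $\rho_i>0$ with $\sum_i\rho_i^d=1$ and $\sum_i\rho_ik_i\ge0.95\|k\|_q$. For $t\ge0$, define the class $I_t=\{i:4^{-t-1}<\rho_i\le4^{-t}\}$. Define $z_t\in(0,1)$ by $(1+z_t)/(1-z_t)=70\cdot4^t$, and set

$$\psi_t(\theta)=\sum_{\ell\ge1}\frac{z_t^\ell}{\ell}\,|e^{\mathrm i\ell\theta}-1|^2=2\ln\frac{|1-z_te^{\mathrm i\theta}|}{1-z_t}.$$

**Placing the clients.** We construct points $y_{ij}=e^{\mathrm i\theta_{ij}}$ such that, for every $i\in I_t$,

$$\frac1d\sum_j|y_{ij}-y_{i'j}|^2>\frac{4^{-t}}{10}\quad\text{if }i'\notin I_t,\tag{8}$$

$$\frac1d\sum_j\psi_t(\theta_{ij}-\theta_{i'j})>1\quad\text{if }i'\in I_t\setminus\{i\}.\tag{9}$$

Cut $[0,1]^d$ by the mean of the coordinates into consecutive slabs of volumes $v_t=\sum_{i\in I_t}\rho_i^d$, in increasing order of $t$. Translate slab $t$ by $(1-2^{-t})(1,\dots,1)$. We will place class $t$ in this slab.

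A point of slab $t$ and a point of any other slab have coordinate means at least $2^{-t-1}$ apart. All coordinates lie in $[0,2]$, and $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ for $|\theta|\le\pi$. The left side of Eq. (8) is therefore at least $4^{-t}/\pi^2$, as required.

The Poisson integral gives $\int_{-\pi}^{\pi}e^{-\psi_t}=2\pi4^{-t}/70$. By Markov's inequality, the set of points in the slab that violate Eq. (9) relative to one placed point has volume at most

$$(2\pi e\,4^{-t}/70)^d\le4^{-(t+1)d}.$$

For a nonempty class, $v_t>|I_t|4^{-(t+1)d}$, so its points can be placed greedily. Both inequalities are strict and hence hold on an open subset of the torus.

**Small commutators.** Suppose a point of this open set is $r$-feasible. Take $P,P'$ from Lemma A.3 and put

$$H=P-P',\qquad\Pi=I-P-P',\qquad\delta=\operatorname{tr}\Pi=K-2r.$$

Then $\Pi$ is a projector, $H_{ii}=0$, and $H^2=I-\Pi$.

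Each $D_j$ is unitary. The ranges of $P$ and $D_jPD_j^*$ both lie in $\ker P'$, which has dimension $r+\delta$. They share a subspace of dimension at least $r-\delta$, so $\|[D_j,P]\|_*\le2\delta$. The same argument applies to $P'$ and $D_j^*P'D_j$. Hence

$$\|[D_j,H]\|_*\le4\delta.\tag{10}$$

Write $w_{ii'}=\|H_{ii'}\|_F^2$. Since $\sum_{i'\ne i}w_{ii'}=k_i-\operatorname{tr}\Pi_{ii}$ and $\rho_i\le1$,

$$\sum_i\rho_ik_i\le\delta+\sum_{i\ne i'}\rho_iw_{ii'}.\tag{11}$$

**Pairs in different classes.** By Eqs. (8) and (10), these pairs contribute at most

$$\frac{10}d\sum_j\|[D_j,H]\|_F^2\le\frac{20}{d}\sum_j\|[D_j,H]\|_*\le80\delta.$$

**Pairs in the same class.** Let $H_t$ retain only the blocks of $H$ indexed by $I_t\times I_t$. Since $\|H_t\|_2\le1$, telescoping gives

$$\|[D_j^\ell,H_t]\|_F^2\le2\|[D_j^\ell,H_t]\|_*\le2\ell\|[D_j,H_t]\|_*.$$

By Eq. (9) and $2z_t/(1-z_t)\le70\cdot4^t$,

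$$\sum_{i,i'\in I_t}w_{ii'}\le\frac1d\sum_j\sum_{\ell\ge1}\frac{z_t^\ell}\ell\|[D_j^\ell,H_t]\|_F^2\le\frac{70\cdot4^t}{d}\sum_j\|[D_j,H_t]\|_*.$$

The matrices $[D_j,H_t]$ are disjoint diagonal blocks of $[D_j,H]$, so their nuclear norms sum to at most $4\delta$. Multiplying by $4^{-t}$ and summing over $t$, these pairs contribute at most $280\delta$.

Equation (11) now gives $0.95\|k\|_q\le361\delta$, so $\delta\ge\|k\|_q/380$. By Lemma A.2, $K/2-R^\star\ge\|k\|_q/760$ almost surely.

**Many tasks.** If $N=1$, then $R^\star=0$. Otherwise, put $\kappa=2\sqrt{\ln N/(d+1)}$. By Hoeffding's inequality and a union bound, there are $N$ vectors $(y_{i0},\dots,y_{id})\in\{\pm1\}^{d+1}$ whose correlations

$$c_{ii'}=\frac1{d+1}\sum_{j=0}^dy_{ij}\overline{y_{i'j}}$$

satisfy $|c_{ii'}|<\kappa$ for $i\ne i'$. Flip signs so that $y_{i0}=1$. These inequalities persist on an open subset of the torus. At an $r$-feasible point of this set, with $D_0=I$, Lemma A.3 and the Cauchy–Schwarz inequality give

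$$0=\frac1{d+1}\sum_{j=0}^d\operatorname{tr}(P'D_jPD_j^*)=\sum_{i,i'}c_{ii'}\operatorname{tr}(P'_{i'i}P_{ii'})\ge\sum_i\|P_{ii}\|_F^2-\kappa r\ge\frac{r^2}K-\kappa r.$$

Thus $r\le\kappa K$, and Lemma A.2 completes the proof. □

### A.5 The averaged objective

Suppose that $\bar a=\sum_ip_ia_i$ with fixed positive weights summing to one, that the $a_i$ have a joint density, and that $N\ge M$. Theorem 5.1 still holds.

Any $N-1$ offsets have a joint density. Appendix A.2 therefore applies with one client idle, at an extra cost of at most $k_{\max}/2\le\|k\|_q/2$.

For the converse, $N\ge d+2$ generic vectors $(1,y_i)$ have a linear dependency with no zero coefficient. The rational map $x\mapsto y$ on $\{\sum_ip_ix_i=0\}$ therefore has dense image. Hence $y$ almost surely avoids the algebraic sets in Lemma A.2. □

### A.6 Other selection rules

**(a)** Decoding separates over the basis vectors. A direction is decodable exactly when the vectors $(1,x_i)$ of its clients span $(1,0)$. With at most $M-1$ clients, the $x_i$ are almost surely linearly independent, so this fails. With $M$ clients, the $(1,x_i)$ almost surely span $\mathbb R^M$.

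**(b)** Assign coordinates cyclically, so that each is used by $\lfloor K/r\rfloor$ or $\lceil K/r\rceil$ distinct clients. For this design, $\sum_j\Lambda_j\mathcal V$ has dimension $\min\{K,(M-1)r\}$. A nonzero minor gives at least this dimension for almost every design. Equation (2) then requires $r+\min\{K,(M-1)r\}\le K$, that is, $K\ge Mr$.

**(c)** Let $\Theta$ map the weight gradients to $(Q_i,G_iQ_i)_i$. Choose a point in the given open set where $d\Theta$ has maximal rank. Its rank is constant nearby. The design at this point is not lossless, so there are $w\ne0$ and $w_0,\dots,w_d$ with $Q_i^\top(w+\sum_jx_{ij}w_j)=0$ for all $i$.

For $z\in\ker B^\top$, perturb the weight gradient of $J$ by $zw^\top(AA^\top)^{-1}A$. Perturb that of $F_{j+1}-F_M$ in the same way, using $w_j$. The gradient of $J$ with respect to $B$ changes by $zw^\top$, all gradients with respect to $A$ are unchanged, and $(dG_i)Q_i=0$.

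The space of such $z$ has dimension at least $m_1-R>RK$, while the $Q_i$ have $RK$ entries. Some $z\ne0$ therefore also gives $dQ_i=0$ for every $i$. This perturbation lies in $\ker d\Theta$ and changes $g$. By the constant rank theorem, it is tangent to a fiber of $\Theta$. Hence $g$ is not constant on that fiber. □

### A.7 Convergence and optimality

**(a)** Write $\xi_i=\widehat G_i-G_i$ and $Z_i=Q_iU_i$. By Eq. (3),

$$\widehat g=gOO^\top+\sum_i\xi_iOZ_iO^\top.$$

Rotation invariance gives $\mathbb E\,OO^\top=(r/R)I$ and $\mathbb E\,OZ_iZ_i^\top O^\top=(\|Z_i\|_F^2/R)I$. Conditional on the past,

$$\mathbb E\widehat g=\frac rRg,\qquad\mathbb E\|\widehat g\|_F^2\le\frac rR\big(\|g\|_F^2+\nu\sigma^2\big).$$

Smoothness and $\eta\le1/L$ yield

$$\mathbb EJ(X^+)\le J(X)-\frac{\eta r}{2R}\big(\|g\|_F^2-L\eta\nu\sigma^2\big).$$

Summing over rounds proves the claim.

**(b)** Subspaces of $\mathcal V$ inherit Eq. (2), so a lossless design of rank $r=\min\{R,R^\star\}$ exists. The estimator $(R/r)gOO^\top$ attains $\omega=R/r$.

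Conversely, Jensen's inequality gives $\omega\ge1$. Taking $g=0$ forces $\sum_ix_{ij}Z_i=0$ almost surely for every $j$. The estimator is thus $gZ$, where $Z=\sum_iZ_i$ and $\mathbb EZ=I$.

If a realization of $Z$ has rank $r'$, choose $Y_1,Y_2$ with $Y_1ZY_2=I_{r'}$. Factoring each $Y_1Z_iY_2$ as $Q_iU_i$ gives Eq. (3), so $r'\le R^\star$. Apply the moment bound to the $R$ matrices $g$ whose only nonzero row is a standard basis vector, and sum:

$$\omega R\ge\mathbb E\|Z\|_F^2\ge\frac{\mathbb E(\operatorname{tr}Z)^2}{R^\star}\ge\frac{R^2}{R^\star}.\qquad\square$$

### A.8 Bounded noise

**(a)** Choose $n$ so that $N_0=b_n+b_{n+1}$ satisfies $b_n/N_0\ge(1-\varepsilon)/2$. The monomial design on $N_0$ clients has an almost surely finite noise factor. Choose $\nu_0$ so that this factor exceeds $\nu_0$ with probability at most $\varepsilon^2$.

Sort the clients by decreasing budget and form consecutive groups of size $N_0$, discarding the remainder. Repeat each group's design as many times as its smallest budget. This uses total budget at least $K-N_0k_{\max}$.

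Drop the groups whose noise factor exceeds $\nu_0$. By Markov's inequality, this removes at most an $\varepsilon$ fraction of the used budget with probability at least $1-\varepsilon$. The combined noise factor is a weighted average of the remaining ones, and $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$.

**(b)** It suffices to treat budget one and repeat the design. Take the largest $n$ with $b:=b_n\le N/8$. Since $b_d\le4^d$, we have $n\ge d$. Hence $b_{n+1}\le2b$ and $b>N/16$.

Write $x_i=\epsilon_i\tilde x_i$ with $\epsilon_i=\pm1$ and $\tilde x_{i0}>0$. Given $\tilde x$, the signs are independent and uniform. Put $\Sigma=\operatorname{diag}(\epsilon_i)$.

Forster's theorem states that if every $b$ of $N\ge b$ vectors in $\mathbb R^b$ are independent, then an invertible linear map followed by normalization makes their outer products sum to $(N/b)I$. Apply it to the vectors $v(\tilde x_i)$. Evaluate the forms of degrees $n$ and $n+1$ at the $\tilde x_i$, and rescale coordinate $i$ by its normalizing factor. Let $P$ and $P'$ project onto the two resulting subspaces of $\mathbb R^N$. Then $P_{ii}=b/N$, and every $\Lambda_j$ maps the range of $P$ into the range of $\Sigma P'\Sigma$.

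The variable $\operatorname{tr}(P\Sigma P'\Sigma)=\sum_{i,i'}\epsilon_i\epsilon_{i'}P_{ii'}P'_{ii'}$ has mean at most $2b^2/N\le b/4$ and variance at most $2b$. By Chebyshev's inequality, it is at most $3b/8$ with probability at least $1-128/b\ge1-2048/N$.

On this event, the compression of $\Sigma P'\Sigma$ to the range of $P$ has $r\ge b/2>N/32$ eigenvalues at most $3/4$. Let $V$ contain the corresponding orthonormal eigenvectors. All singular values of $(I-\Sigma P'\Sigma)V$ are at least $1/2$. Its pseudoinverse $U^\top$ satisfies $U^\top V=I$, $U^\top\Lambda_jV=0$, and $\|U\|_F^2\le4r$. Each row of $V$ has squared norm at most $b/N\le1/8$. Therefore $\nu\le1/2$. □
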